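# Spurious roots in Poisson-subsampled quantile regression with longitudinal data: a sharp condition on the working correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression with a working correlation matrix is defined by an estimating equation that need not be monotone. We determine the working correlations for which all of its roots can be trusted. The answer depends on one number, a diagonal-dominance margin of the inverse matrix that involves the quantile level. If the margin is positive, every subsample of full rank has a root, and every root minimizes the check loss up to a smoothing error and an explicit, best possible factor. Otherwise no finite factor exists. For normal, logistic and Student errors, the parameter is globally identified under every design if and only if the margin is nonnegative. A positive margin also gives a unique subsample solution, with or without regularization, and a globally convergent algorithm. With a negative margin, two-step Poisson subsampling can start from an accurate pilot estimate and converge to a wrong root with probability arbitrarily close to one. Nonnegative AR(1) and exchangeable structures have positive margins. An MA(1) structure can fail even when correctly specified.

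## 1. Introduction

Repeated measurements on a subject are usually dependent, and this dependence can be used to sharpen estimates of regression quantiles. The standard device, due to Jung [8], multiplies the residual signs by the inverse of a working correlation matrix. Fu and Wang [6] and Lu and Fan [10] combined correlation weighting with the induced smoothing of Brown and Wang [1], and Zu *et al.* [16] developed a penalized version for high dimensions. For very large studies, Li *et al.* [9] solved the smoothed equation on a Poisson subsample. They derived A-optimal inclusion probabilities and examined first-order autoregressive (AR(1)), exchangeable (EX) and first-order moving average (MA(1)) working structures.

Correlation weighting gives up the convexity of ordinary quantile regression. The consistency proof in [9] uses the statement that the population equation has only one root, and we show that this does not follow from the conditions imposed there. The issue matters particularly for subsampling. A small uniform pilot sample can miss the influential subjects that the second stage is designed to find, so the pilot estimate may lead to the wrong root. We therefore ask which working correlation matrices exclude wrong roots altogether.

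Multiple roots are a familiar difficulty for estimating equations; see Crowder [4] and Small *et al.* [14]. Domínguez and Lobato [5] showed that even optimal instruments can lose identification. For instrumental quantile regression, Chernozhukov and Hansen [3] gave sufficient conditions for global identification in terms of a population Jacobian. Chaganty and Joe [2] studied working correlations that are impossible for binary responses, with a view to efficiency. To our knowledge, no necessary and sufficient condition on the working correlation has been available for the present problem.

The closest mathematical results come from control theory. Willems and Brockett [15] characterized the matrices $A$ for which $u^\top Ag(u)\ge0$ for all $u$ and all increasing $g$ with $g(0)=0$. Our Theorem 3.2 is a statistical consequence of their result. Heath *et al.* [7] gave a weighted dominance condition that is sufficient for convolution operators when $g$ has bounded asymmetry. Our margin has the same form as their condition. Here it is necessary for each individual error distribution, and it is sufficient for Student errors with a smaller weight than their bound gives.

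This paper makes three contributions. (i) Without any model, we find the exact worst-case ratio between the check loss at a root and the minimum check loss. (ii) We characterize global identification, and obtain a unique subsample solution that can be computed from any starting value. (iii) We prove that a negative margin can make the two-step algorithm fail, and we compute the thresholds for the usual structures.

Section 2 defines the margin and gives the model-free bound. Section 3 treats identification and computation, and Section 4 treats the two-step algorithm. Section 5 evaluates the condition for common structures, and Section 6 concludes. The proofs follow the references.

## 2. Roots of the subsample estimating equations

This section introduces the estimating functions and the margin, and then bounds the loss at every root.

### 2.1. Model and estimating functions

For $i=1,\dots,n$ and $j=1,\dots,m$, let
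$$y_{ij}=x_{ij}^\top\beta_0+\varepsilon_{ij},\qquad P(\varepsilon_{ij}\le0)=\tau\in(0,1).$$
Subjects are independent, the covariates $x_{ij}\in\mathbb R^p$ are non-random, and $X_i=(x_{i1},\dots,x_{im})^\top$. Subject $i$ is selected when an independent Bernoulli$(\pi_i)$ variable $\delta_i$ equals one.

Let $R$ be a positive definite working correlation matrix, and write $Q=R^{-1}=(q_{jk})$. The estimating function of [9] is
$$S(\beta)=\frac1n\sum_{i=1}^n\frac{\delta_i}{\pi_i}X_i^\top\Gamma_iQ\,\psi_i(\beta),\qquad 
\psi_{ij}(\beta)=\Phi\Big(\frac{y_{ij}-x_{ij}^\top\beta}{h_{ij}}\Big)-(1-\tau).\tag{1}$$
Here $\Phi$ is the standard normal distribution function, the $h_{ij}>0$ are bandwidths, and $\Gamma_i=\operatorname{diag}(\gamma_{i1},\dots,\gamma_{im})$ has positive non-random entries. In [9], $\gamma_{ij}$ is the error density at zero in the theory and is one in the implementation. Taking all $\pi_i=1$ gives the full-data equation.

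Scalar functions act on vectors coordinatewise. We write $\mathbf 1$ for the vector of ones and $e_j$ for the $j$th unit vector.

### 2.2. The dominance margin

Put
$$\kappa=\frac{\max(\tau,1-\tau)}{\min(\tau,1-\tau)},\qquad q_{jk}^\pm=\max(\pm q_{jk},0),\qquad s_j^\pm=\sum_{k\ne j}q_{jk}^\pm,$$
and define
$$d_-=\min_j\,(q_{jj}-s_j^--\kappa s_j^+),\qquad d_+=\max_j\,(q_{jj}+s_j^++\kappa s_j^-).\tag{2}$$
We call $d_-$ the *margin* of $R$ at level $\tau$. At the median, $d_-\ge0$ is ordinary diagonal dominance of $Q$.

The margin has a probabilistic meaning. If the indicators $b_k=I(\varepsilon_{ik}\le0)$ had correlation matrix $R$, the best linear predictor of $b_j$ from the others would be
$$p_j(b)=\tau-\sum_{k\ne j}\frac{q_{jk}}{q_{jj}}(b_k-\tau).$$

**Proposition 2.1.** *We have $d_-\ge0$ if and only if $0\le p_j(b)\le1$ for all $j$ and all $b\in\{0,1\}^m$. In that case every principal submatrix of $R$ has a nonnegative margin, and $R$ is the correlation matrix of some vector of Bernoulli$(\tau)$ variables.*

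Thus any working correlation that is impossible for the indicators has a negative margin. Section 5 shows that the true correlation of the indicators can have one too. The theorems below hold for any positive definite $R$, with or without a unit diagonal.

### 2.3. A sharp bound for every root

With $\rho_\tau(t)=t\{\tau-I(t<0)\}$, define
$$L(\beta)=\frac1n\sum_{i,j}\frac{\delta_i}{\pi_i}\gamma_{ij}\rho_\tau(y_{ij}-x_{ij}^\top\beta),\qquad 
\bar h=\frac1n\sum_{i,j}\frac{\delta_i}{\pi_i}\gamma_{ij}q_{jj}h_{ij}.$$
The next result is deterministic and does not assume the quantile model.

**Theorem 2.2.**

*(a) Suppose that $d_->0$ and that the selected covariate vectors span $\mathbb R^p$. Then $S$ has a root, and every root $\tilde\beta$ satisfies*
$$L(\tilde\beta)\le\frac{d_+}{d_-}\min_\beta L(\beta)+\frac{\bar h}{2d_-}.$$

*(b) Let $0<K<d_+/d_-$ if $d_->0$, and let $K>0$ be arbitrary if $d_-\le0$. There is a data set with $p=1$ and $\delta_i=\pi_i=\gamma_{ij}=1$ on which, for every sufficiently small common bandwidth $h$, $S$ has exactly one root $\tilde\beta_h$, and $\lim_{h\to0}L(\tilde\beta_h)>K\min L$.*

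*(c) If $d_-<0$, there is a data set with $p=1$, unit weights and a nonzero covariate on which $S$ has no root for any sufficiently small $h$.*

Since the root in (b) is unique, no rule for choosing among roots can improve the factor.

## 3. Global identification

We now assume the quantile model, and study first the population roots and then the subsample solution.

### 3.1. Population roots

Let $\mathcal F$ be the set of distribution functions $F$ with $F(0)=\tau$ whose density $f$ is positive and bounded and has a bounded continuous derivative. We impose the following condition.

- **(C1)** Every $\gamma_{ij}\varepsilon_{ij}$ has the same distribution function $F\in\mathcal F$.

Condition (C1) allows arbitrary dependence within subjects. It covers identically distributed errors with $\Gamma_i=I$, and location–scale models with density weights.

With $g=F-\tau$, the population version of (1) is
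$$M(\beta)=-\frac1n\sum_{i=1}^nX_i^\top\Gamma_iQ\,g\{\Gamma_iX_i(\beta-\beta_0)\}.\tag{3}$$
We call $R$ *identifying at $F$* if $\beta_0$ is the only root of $M$ for all $n$, all $p$, and all designs whose covariate vectors span $\mathbb R^p$.

Let $\mathcal F_0$ consist of those $F\in\mathcal F$ for which $f$ is symmetric about some point and $f^{-1/2}$ is convex. It contains the normal and logistic laws and every Student $t_\nu$ law with $\nu\ge1$, each shifted to have $\tau$-quantile zero.

**Theorem 3.1.** *Assume (C1).*

*(a) If $d_-<0$, then $R$ is not identifying at any $F\in\mathcal F$. A second root occurs already with $\Gamma_i=I$, an intercept and one covariate.*

*(b) If $F\in\mathcal F_0$, then $R$ is identifying at $F$ if and only if $d_-\ge0$.*

The threshold is therefore the same for normal and Cauchy errors. The condition of [7] corresponds to replacing $\kappa$ in (2) by $\sup_{t\ne0}|g(-t)/g(t)|$. For Student errors with $\tau\ne1/2$ that supremum exceeds $\kappa$, because the two tail probabilities are asymptotically equal.

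For a simple failure, take $m=2$, working correlation $-1/2$, $\tau=3/4$, $\Gamma_i=I$ and $X_i=(10,-1)^\top$. Then
$$M(\beta_0+\theta)=-\tfrac43\{9.5\,g(10\theta)+4g(-\theta)\}.$$
This is negative for small $\theta>0$ and tends to $5/6$ as $\theta\to\infty$, whatever $F$ is.

The next theorem allows an arbitrary error shape, and also visit-specific scales that the weights ignore.

**Theorem 3.2.** *Fix $\sigma\in(0,\infty)^m$, and suppose in place of (C1) that $\gamma_{ij}\varepsilon_{ij}/\sigma_j\sim F$. Then $\beta_0$ is the only population root for every $F\in\mathcal F$ and every spanning design if and only if*
$$q_{jk}\le0\ \ (j\ne k),\qquad Q\mathbf 1\ge0,\qquad Q\sigma\ge0.$$

Setting $\Gamma_i=I$ under heteroscedasticity can thus cost identification as well as efficiency. For example, an AR(1) matrix with parameter $\alpha$ requires $\sigma_1\ge\alpha\sigma_2$.

### 3.2. A unique solution and a convergent algorithm

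To include regularized estimation, let $J(\beta)=\sum_k\lambda_k|\beta_k|$ and consider
$$S(\beta)\in\partial J(\beta),\tag{4}$$
where $\partial J$ is the subdifferential. Zero weights give $S(\beta)=0$, and adaptive weights give the adaptive LASSO equation of [9]. We keep $m$ and $p$ fixed, let $n,r\to\infty$, and assume the following.

- **(C2)** The $\|X_i\|$ are bounded, the $\gamma_{ij}$ are bounded away from $0$ and $\infty$, and the smallest eigenvalue of $n^{-1}\sum_iX_i^\top X_i$ is bounded away from $0$.
- **(C3)** For a constant $c>0$, all $\pi_i\ge cr/n$. The $\pi_i$ are non-random or are computed from a uniform Poisson pilot sample of fixed expected size. The numbers $r^{1/2}h_{ij}$ are non-random and bounded away from $0$ and $\infty$.
- **(C4)** $\mathcal R$ is a compact set of positive definite matrices with positive margins. Either $F\in\mathcal F_0$, or $q_{jk}\le0$ for all $j\ne k$ and all $R\in\mathcal R$.
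- **(C5)** The weights $\lambda_k\ge0$ may be random, and $\lambda_k=O_p(r^{-1/2})$ whenever $\beta_{0k}\ne0$.

Conditions (C2), (C3) and (C5) are of the kind used in [9], where $r$ is the expected subsample size. The mixed optimal probabilities proposed there satisfy the lower bound in (C3). The parameter space need not be compact.

**Algorithm 1.** Choose any $\beta^{(0)}$ and a step size $\eta>0$. For $t=0,1,\dots$, compute $v=\beta^{(t)}+\eta S(\beta^{(t)})$ and set
$$\beta_k^{(t+1)}=\operatorname{sgn}(v_k)\max(|v_k|-\eta\lambda_k,0),\qquad k=1,\dots,p.$$

This is the usual soft-thresholding iteration, although $S$ need not be monotone or a gradient.

**Theorem 3.3.** *Under (C1)–(C5), there are constants $\eta_0,c_0>0$ such that the following hold with probability tending to one, simultaneously for all $R\in\mathcal R$.*

*(a) Equation (4) has exactly one solution $\check\beta$ in $\mathbb R^p$. Moreover, $\check\beta-\beta_0=O_p(r^{-1/2})$ uniformly in $R$.*

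*(b) For every starting value and every $\eta\le\eta_0$, the errors $E_t=\|\beta^{(t)}-\check\beta\|$ of Algorithm 1 satisfy*
$$E_{t+1}\le E_t-c_0\eta\min(E_t,1).$$

Because the conclusion is simultaneous, $R$ may be estimated from the data in any way within $\mathcal R$.

## 4. Failure of the two-step algorithm

This section shows that a pilot estimate does not protect against a negative margin. We consider the following procedure with $\Gamma_i=I$.

1. Draw a uniform Poisson pilot sample of expected size $r_{\mathcal P}$. Let $\beta^{(0)}$ be its ordinary regression quantile, taking the smallest minimizer when $p=1$.
2. From the pilot, compute a working correlation $\bar R$ and any probabilities satisfying (C3). Draw the subsample.
3. Apply Newton's method to (1) from $\beta^{(0)}$, using $\bar R$ and bandwidths satisfying (C3).

This includes the algorithm of [9] when it is started from the pilot estimate.

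**Theorem 4.1.** *Suppose that $R$ has a negative margin. Let the error vectors be identically distributed with all marginals equal to $F\in\mathcal F$, where $tf(t)\to0$ as $|t|\to\infty$. There exist $\Delta>0$ and a neighbourhood $\mathcal N$ of $R$, depending only on $F$ and $R$, with the following property.*

*For every $\epsilon>0$ and every sufficiently large fixed $r_{\mathcal P}$, there is a design with $p=1$ satisfying (C2) such that, with probability at least $1-\epsilon-o(1)$ as $n,r\to\infty$:*

*(a) $|\beta^{(0)}-\beta_0|\le\epsilon$;*

*(b) for every $\bar R\in\mathcal N$, the Newton iterates converge to a root of $S$, and $|\beta^{(t)}-\beta_0|\ge\Delta$ for all $t\ge1$.*

Newton's method may fail to converge even under working independence, but that failure is visible. Here it converges to an exact root that is much worse than its starting value, and increasing $r$ does not help.

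If the residual signs have a nonsingular covariance matrix, the constructed designs satisfy conditions (C1)–(C6) of [9]. The consistency theorem there therefore cannot hold for an arbitrary root. Our design depends on $r_{\mathcal P}$, so the result is compatible with local theory for a fixed design and a growing pilot. It shows that no pilot size suffices for all designs.

## 5. Common working correlation structures

We now evaluate the margin for the three structures of [9]. Throughout, the correlation parameter $\alpha$ lies in the range where $R$ is positive definite.

**Proposition 5.1.** *Let $m\ge3$.*

*(a) For AR(1) with $\alpha\ge0$, we have $d_->0$ and $d_+/d_-=(1+2\kappa\alpha+\alpha^2)/(1-\alpha)^2$. For $\alpha<0$, $d_-\ge0$ if and only if $|\alpha|\le\kappa-\sqrt{\kappa^2-1}$.*

*(b) For EX, put $a=m-2+\kappa(m-1)$. For $\alpha\ge0$, we have $d_->0$ and $d_+/d_-=(1+a\alpha)/(1-\alpha)$. For $\alpha<0$, $d_-\ge0$ if and only if $|\alpha|\le1/a$.*

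*(c) For MA(1) with $m=5$ and $\alpha\ge0$, $d_-\ge0$ if and only if $\alpha\le1/(1+\sqrt{2+2\kappa})$.*

**Table 1.** Parameters with a nonnegative margin when $m=5$, with endpoints rounded.

| $\tau$ | AR(1) | EX | MA(1), $\alpha\ge0$ |
|---|---|---|---|
| 0.5 | all $\alpha$ | $\alpha\ge-0.143$ | $\alpha\le0.333$ |
| 0.25 or 0.75 | $\alpha\ge-0.172$ | $\alpha\ge-0.067$ | $\alpha\le0.261$ |
| 0.1 or 0.9 | $\alpha\ge-0.056$ | $\alpha\ge-0.026$ | $\alpha\le0.183$ |

For AR(1) and EX with $\alpha\ge0$, the off-diagonal entries of $Q$ are nonpositive. These structures are therefore identifying at every $F\in\mathcal F$, and Theorem 3.3 applies to them.

The MA(1) threshold is reached at ordinary correlations. The normal simulations of [9] use $m=5$ and correlation $1/2$ between adjacent errors. The correlation between adjacent indicators is then
$$\frac1{2\pi\tau(1-\tau)}\int_0^{1/2}\frac{\exp\{-\Phi^{-1}(\tau)^2/(1+s)\}}{\sqrt{1-s^2}}\,ds .$$
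This equals $1/3$ at the median, exactly on the boundary. At the quartiles it is about $0.308$, beyond the boundary. If the errors are themselves Gaussian MA(1), the indicators have exactly an MA(1) correlation. The correctly specified equation then has spurious roots for some designs.

Simulations can easily miss this. When $\Gamma_i=I$ and the covariates are centred and independent across visits, the off-diagonal terms of (3) have mean zero.

There is a simple repair, which adds a multiple of the working-independence equation.

**Proposition 5.2.** *Replacing $Q$ by $Q+\mu I$, with $\mu\ge0$, raises the margin by exactly $\mu$. Assume (C1), equal inclusion probabilities, and that $R$ is the true correlation of the indicators. Then the sandwich covariance matrices satisfy*
$$V(\mu)\preceq\frac{(1+\chi)^2}{4\chi}V(0),\qquad \chi=\frac{1+\mu\lambda_{\max}(R)}{1+\mu\lambda_{\min}(R)}.$$

In the MA(1) example at the quartiles, $d_-\approx-0.39$ and the extreme eigenvalues of $R$ are $1\pm\sqrt3\alpha$. The choice $\mu=0.4$ makes the margin positive and retains at least 97% efficiency under every design.

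## 6. Conclusion

The sign of the margin (2) decides whether every root has controlled check loss. For the usual symmetric error laws, it also decides whether the parameter is identified under every design. The margin can be computed from the pilot estimate of $R$ before the main subsample is drawn. Our negative results concern worst-case designs, and a particular design may behave well despite a negative margin. An explicit identification criterion for an individual $F$ outside $\mathcal F_0$ remains open.

## Auxiliary lemmas and proofs

For $z\in\{\tau-1,\tau\}^m$, put $\omega_j(z)=(Qz)_j/z_j$.

**Lemma A.1.** *The minimum and maximum of $\omega_j(z)$ over $j$ and $z$ are $d_-$ and $d_+$. For all $\psi\in[\tau-1,\tau]^m$ and $t\in\mathbb R$,*
$$d_-\rho_\tau(t)-q_{jj}\{\rho_\tau(t)-t\psi_j\}\le t(Q\psi)_j\le d_+\rho_\tau(t).$$

*Proof.* We have $\omega_j(z)=q_{jj}+\sum_{k\ne j}q_{jk}z_k/z_j$. If $|z_j|=\min(\tau,1-\tau)$, the ratios $z_k/z_j$ range freely over $\{1,-\kappa\}$. Otherwise they range over $\{1,-1/\kappa\}$. This gives the first claim.

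For the second, obtain $z$ from $\psi$ by replacing its $j$th coordinate by $\tau-I(t<0)$. Then
$$t(Q\psi)_j=\rho_\tau(t)\,(Qz)_j/z_j-q_{jj}\{\rho_\tau(t)-t\psi_j\}.$$
The ratio $(Qz)_j/z_j$ is affine in the other coordinates, so it lies in $[d_-,d_+]$. Finally, $\rho_\tau(t)\ge t\psi_j$. ∎

**Lemma A.2.** *Let $F\in\mathcal F$. Suppose that $F\in\mathcal F_0$ or that $q_{jk}\le0$ for all $j\ne k$. Then*
$$u^\top Qg(u)\ge d_-\sum_ju_jg(u_j).$$
*If also $d_-\ge0$, then $u^\top Qg(u)>0$ for $u\ne0$.*

*Proof.* We first show that every $F\in\mathcal F_0$ satisfies
$$|g(-t)|\le\kappa|g(\kappa t)|\qquad(t\in\mathbb R).\tag{5}$$
By reflection, assume $\tau\ge1/2$. Write $F(t)=F_0(t_0+t)$, where $t_0\ge0$ and $F_0$ has an even density $f_0$.

The function $w=f_0^{-1/2}$ is even and convex, so $f_0$ is nonincreasing on $[0,\infty)$. For $t>0$ this gives $g(t)\le|g(-t)|\le\kappa|g(-\kappa t)|$, which is (5) for negative arguments.

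Next, $H=1/(1-F_0)$ is convex. Indeed, $H'=\{w(1-F_0)\}^{-2}$, so it suffices to show that $w'(1-F_0)\le1/w$. This is clear where $w'\le0$. Where $w'(x)>0$, convexity of $w$ gives
$$1-F_0(x)\le\int_0^\infty\{w(x)+w'(x)s\}^{-2}ds=\frac1{w(x)w'(x)}.$$

For $t>0$, compare the slopes of $H$ over $[t_0,t_0+\kappa t]$ and $[-t_0,t-t_0]$:
$$H(t_0+\kappa t)-H(t_0)\ge\kappa\{H(t-t_0)-H(-t_0)\}.$$
Since $H(t_0)=\kappa H(-t_0)$, we obtain $H(t_0+\kappa t)\ge\kappa H(t-t_0)$. Hence
$$|g(-t)|=\tau-\frac1{H(t-t_0)}\le\tau-\frac\kappa{H(t_0+\kappa t)}=\kappa g(\kappa t),$$
and (5) is proved.

Now write $g_j=g(u_j)$ and $B_{jk}=\kappa(u_jg_j+u_kg_k)+u_jg_k+u_kg_j$. Expanding shows that
$$u^\top Qg(u)=\sum_j(q_{jj}-s_j^--\kappa s_j^+)u_jg_j+\sum_{j<k}q_{jk}^-(u_j-u_k)(g_j-g_k)+\sum_{j<k}q_{jk}^+B_{jk}.\tag{6}$$
The second sum is nonnegative. The third is absent if all $q_{jk}\le0$ for $j\ne k$.

Otherwise (5) holds, and we claim that $B_{jk}\ge0$. This is clear if $u_ju_k\ge0$. If $u_j=s>0$ and $u_k=-t<0$, put $a=g(s)$ and $b=-g(-t)$, so that
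$$B_{jk}=a(\kappa s-t)+b(\kappa t-s).$$
Both terms are nonnegative if $t/\kappa\le s\le\kappa t$. If $s>\kappa t$, then (5) gives $b<\kappa a$, and so $B_{jk}>at(\kappa^2-1)\ge0$. The case $t>\kappa s$ is symmetric. This proves the inequality of the lemma.

The same cases show that $B_{jk}=0$ only if $u_j=u_k=0$, or $\kappa=1$ and $u_j=-u_k$. Suppose that $d_-\ge0$ and that (6) vanishes. Then each of its terms vanishes, and still vanishes when $g$ is replaced by the identity. Hence $u^\top Qu=0$ and $u=0$. ∎

**Lemma A.3.** *If $d_-<0$ and $F\in\mathcal F$, there is a vector $u$ with nonzero coordinates such that the limits $\ell_\pm=\lim_{t\to\pm\infty}u^\top Qg(tu)$ satisfy $\ell_+<0$ and $\ell_-\ne0$.*

*Proof.* Choose $j$ and $z$ with $\omega_j(z)<0$. Take $u$ in the open orthant containing $-z$, with $|u_j|=1$. Then $g(tu)\to-z$ as $t\to\infty$, so $\ell_+=-u^\top Qz$. This tends to $|z_j|\omega_j(z)<0$ as the other coordinates of $u$ tend to zero. On the same orthant, $\ell_-$ is a nonzero linear function of $u$, because $Q$ is invertible. A small perturbation therefore makes $\ell_-\ne0$. ∎

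**Lemma A.4.** *Under (C1)–(C3), uniformly over $Q$ in a bounded set and for every bounded $\mathcal B\subset\mathbb R^p$,*
$$\sup_{\mathbb R^p}\|S-M\|=O_p(r^{-1/2}),\qquad\sup_{\mathcal B}\|\nabla S-\nabla M\|=o_p(1).$$

*Proof.* First let the $\pi_i$ be non-random. By linearity in $Q$, it suffices to treat
$$U(\beta)=\sum_i\frac{\delta_i}{n\pi_i}a_i\psi_{ij}(\beta)$$
for fixed $j$ and bounded constants $a_i$. For a standard normal variable $Z$,
$$E\psi_{ij}(\beta)=-Eg\big[\gamma_{ij}\{x_{ij}^\top(\beta-\beta_0)+h_{ij}Z\}\big].$$
Since $f$ and $f'$ are bounded, smoothing changes the mean of $U$ and its gradient by $O(r^{-1/2})$, uniformly in $\beta$.

We use the following maximal inequality [12, Sections 4 and 7]. Let $U_1,\dots,U_n$ be independent processes with envelopes $W_i$, and suppose that the set $\{(U_i(\beta))_{i\le n}:\beta\in\mathbb R^p\}$ always has pseudodimension at most $v$. Then
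$$E\sup_\beta\Big|\sum_i\{U_i(\beta)-EU_i(\beta)\}\Big|\le C_v\Big(\sum_iEW_i^2\Big)^{1/2}.$$
Each summand of $U$ is a monotone function of an affine function of $\beta$, so we may take $v=p+1$. The envelopes $W_i=C\delta_i/(n\pi_i)$ satisfy $\sum_iEW_i^2=O(1/r)$. This proves the first assertion.

The summands of each coordinate of $\nabla U$ are bounded by $Cr^{-1/2}$. Their total variance is also at most $Cr^{-1/2}$, because $E[h^{-2}\Phi'\{(\varepsilon_{ij}-t)/h\}^2]\le C/h$. By Bernstein's inequality, a deviation of size $s\le1$ at a fixed $\beta$ has probability at most $2\exp(-cs^2r^{1/2})$. Apply this on a grid of mesh $r^{-2}$, which has $O(r^{2p})$ points. Since $\nabla U$ and its mean have Lipschitz constants $O_p(r)$, the second assertion follows.

If the $\pi_i$ depend on a pilot sample, condition on it and apply these bounds to the other subjects. The $O_p(1)$ pilot subjects contribute $O_p(1/r)$ to $S-M$ and $O_p(r^{-1/2})$ to its gradient. ∎

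**Proof of Proposition 2.1.** For $z=\tau\mathbf 1-b$, we have $(Qz)_j=q_{jj}\{p_j(b)-b_j\}$. Thus $\omega_j(z)\ge0$ means $p_j(b)\ge0$ when $b_j=0$, and $p_j(b)\le1$ when $b_j=1$. As $p_j$ does not depend on $b_j$, Lemma A.1 gives the equivalence. Since $p_j$ is affine, the bounds extend to $b\in[0,1]^m$.

Let $Q'$ be the inverse of the leading submatrix of $R$ of order $m-1$, which is a Schur complement in $Q$. Given $b'\in\{0,1\}^{m-1}$, append $b_m=p_m(b')\in[0,1]$. Then $(Qz)_m=0$, so $(Q'z')_j=(Qz)_j$ for $j<m$, where $z'=\tau\mathbf 1-b'$. Hence $(Q'z')_j/z'_j\ge0$, and the submatrix has a nonnegative margin. Permuting and repeating covers all principal submatrices.

Finally, we use the conditional linear construction of Qaqish [13]. By induction, take $b'$ with the required means and correlations, and draw $b_m$ as Bernoulli$\{p_m(b')\}$. Its mean is $\tau$. For $j<m$, its correlation with $b_j$ is $-\sum_{k<m}q_{mk}R_{kj}/q_{mm}=R_{mj}$. ∎

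**Proof of Theorem 2.2.** (a) By Mills' inequality,
$$\rho_\tau(t)-t\{\Phi(t/h)-1+\tau\}=|t|\Phi(-|t|/h)\le h/2.$$
Write $x_{ij}^\top(b-\beta)=(y_{ij}-x_{ij}^\top\beta)-(y_{ij}-x_{ij}^\top b)$. Apply the lower bound of Lemma A.1 to the first residual and the upper bound to the second, both with $\psi=\psi_i(\beta)$. Summing gives
$$(b-\beta)^\top S(\beta)\ge d_-L(\beta)-d_+L(b)-\bar h/2\qquad\text{for all }b,\beta.$$
At a root, this is the stated bound. The spanning assumption makes $L$ coercive, so taking $b=0$ shows that $\beta^\top S(\beta)<0$ on a large sphere. Brouwer's theorem then gives a root.

(b) Say that a subject has type $(j,z,x,c)$ if it has covariate $x$ and response $cx$ at visit $j$, and covariate $0$ and response $\zeta z_k$ at each visit $k\ne j$. Here $\zeta>0$ is small. If $x\ne0$, its contribution to $S$ is strictly decreasing in $\beta$.

Choose $(j,z)$ and $(l,z')$ with $\omega_j(z)=d_+$ and $\omega_l(z')=d_-$. Take three subjects, of types
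$$(j,z,1/z_j,1),\qquad(l,z',-A_1/z'_l,0),\qquad(j,z,-A_2/z_j,0),$$
where $A_1>0$, $A_2\ge0$ and
$$d_+-A_1d_--A_2d_+=\eta\in(0,q_{jj}).$$
As $h\to0$, $3S(\beta)$ tends to $\eta$ for $0<\beta<1$, and to $\eta-q_{jj}/|z_j|<0$ for $\beta>1$. So for small $h$ there is exactly one root, and it tends to $1$. Moreover,
$$3L(1)=A_1+A_2+O(\zeta),\qquad3L(0)=1+O(\zeta).$$
If $d_->0$, take $A_2=0$ and $A_1=(d_+-\eta)/d_-$, with $\eta$ so small that $A_1>K$. If $d_-\le0$, take any $A_1>K$ and $A_2=(d_+-\eta-A_1d_-)/d_+>0$. In either case a small $\zeta$ gives $L(1)>KL(0)\ge K\min L$.

(c) Use only the second subject, with $A_1=1$. The infimum of the decreasing function $S$ is its limit as $\beta\to\infty$. That limit tends to $-d_->0$ as $h\to0$. ∎

**Proof of Theorem 3.1.** (a) By Lemma A.3 and rescaling, there is a $u$ with $u^\top Qg(u)=-a<0$. Put $b=\mathbf 1^\top Qg(u)$ and $c=\mathbf 1^\top Q\mathbf 1>0$. At $\beta=\beta_0+(0,1)^\top$, a subject with $X_i=(\mathbf 1,u)$ contributes $(b,-a)$ to $-nM$. A subject with $X_i=(\mathbf 1,t\mathbf 1)$ contributes $(cg(t),\,ctg(t))$.

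Take one subject of the first kind and $k$ of the second, with $t=t_k=g^{-1}\{-b/(kc)\}$. Their total is $(0,-a-bt_k)$. Since $t_k\to0$, its second coordinate is negative for large $k$.

Add two subjects with $t=g^{-1}(w)$ and $t=g^{-1}(-w)$. Together they contribute
$$\big(0,\ cw\{g^{-1}(w)-g^{-1}(-w)\}\big).$$
The second coordinate ranges over $(0,\infty)$ as $w$ ranges over $(0,\min(\tau,1-\tau))$, so some $w$ makes the total zero. The last two subjects ensure that the design spans $\mathbb R^2$.

(b) Necessity is part (a). For sufficiency, let $\theta\ne0$ and $u_i=\Gamma_iX_i\theta$. Some $u_i$ is nonzero, so Lemma A.2 gives
$$-\theta^\top M(\beta_0+\theta)=\frac1n\sum_iu_i^\top Qg(u_i)>0.\qquad∎$$

**Proof of Theorem 3.2.** The argument is that of Willems and Brockett [15], with attention to strict inequality. Put $D=\operatorname{diag}(\sigma)$, $A=DQ=(a_{jk})$ and $u_i=D^{-1}\Gamma_iX_i\theta$. The population function now satisfies
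$$-\theta^\top M(\beta_0+\theta)=\frac1n\sum_iu_i^\top Ag(u_i).$$

Suppose that the three conditions hold. Let $G(t)=\int_0^tg$ and $G^*(t)=tg(t)-G(t)$, both positive for $t\ne0$. Strict convexity of $G$ gives $sg(t)\le G(s)+G^*(t)$, with equality exactly when $s=t$. Therefore
$$u^\top Ag(u)\ge\sum_j\sigma_j(Q\mathbf 1)_jG(u_j)+\sum_k(Q\sigma)_kG^*(u_k)\ge0.$$
If the left side vanishes, then $u_j=u_k$ whenever $q_{jk}\ne0$, and $u_j(Q\mathbf 1)_j=0$ for all $j$. Hence $Qu=0$ and $u=0$. This proves sufficiency.

If a condition fails, choose $u$ and $w$ as follows, with $T$ large:

- if $q_{jk}>0$ for some $j\ne k$, take $u=Te_j-e_k$ and $w=-e_k$;
- if $(Q\mathbf 1)_j<0$, take $u=\mathbf 1+Te_j$ and $w=\mathbf 1$;
- if $(Q\sigma)_k<0$, take $u=T\mathbf 1+e_k$ and $w=e_k$.

In each case $u^\top A(w+\zeta u)<0$ for small $\zeta>0$. The coordinates of $w+\zeta u$ have the same signs, order and ties as those of $u$. A small positive multiple of $w+\zeta u$ therefore equals $g(u)$ for some $F\in\mathcal F$.

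Now take $p=1$ and two subjects with $\Gamma_1X_1=Du$ and $\Gamma_2X_2=tDe_1$, where $t>0$ solves $a_{11}tg(t)=-u^\top Ag(u)$. Then $\beta_0+1$ is a root. ∎

**Proof of Theorem 3.3.** All constants below are uniform over $\mathcal R$. Write $\theta=\beta-\beta_0$. We have $tg(t)\ge ct^2/\max(1,|t|)$, so Lemma A.2 and (C2) give
$$-\theta^\top M(\beta)\ge c_1\min(\|\theta\|^2,\|\theta\|).\tag{7}$$
The matrix $\nabla M(\beta_0)=-f(0)n^{-1}\sum_iX_i^\top\Gamma_iQ\Gamma_iX_i$ is uniformly negative definite, and $\nabla M$ is bounded and Lipschitz. By Lemma A.4, there is a fixed closed ball $\mathcal B$ centred at $\beta_0$ on which, with probability tending to one,
$$\|\nabla S\|\le C,\qquad v^\top(\nabla S)v\le-c\|v\|^2\quad\text{for all }v.\tag{8}$$
Define
$$\xi=\sup_{R\in\mathcal R}\sup_{\mathbb R^p}\|S-M\|+\Big(\sum_{k:\beta_{0k}\ne0}\lambda_k^2\Big)^{1/2}=O_p(r^{-1/2}).$$
We work on the event that (8) holds and $\xi$ is sufficiently small.

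(a) Every solution of (4) satisfies
$$\theta^\top S(\beta)\ge J(\beta)-J(\beta_0).\tag{9}$$
By (7), any $\beta$ satisfying (9) has $c_1\min(\|\theta\|^2,\|\theta\|)\le\xi\|\theta\|$. Hence $\|\theta\|\le\xi/c_1$, and $\beta$ is interior to $\mathcal B$. By (8) and the monotonicity of $\partial J$, there is at most one solution in $\mathcal B$.

For existence, Brouwer's theorem gives a fixed point in $\mathcal B$ of the continuous map
$$\beta\mapsto\arg\min_{b\in\mathcal B}\big\{J(b)+\tfrac12\|b-\beta-S(\beta)\|^2\big\}.$$
The fixed point satisfies $J(b)-J(\beta)\ge(b-\beta)^\top S(\beta)$ for all $b\in\mathcal B$. Taking $b=\beta_0$ gives (9), so it is an interior point and solves (4).

(b) Put $E=\|\beta-\check\beta\|$. We claim that, for all $\beta$,
$$(\beta-\check\beta)^\top\{S(\beta)-S(\check\beta)\}\le-c_2\min(E^2,E),\qquad\|S(\beta)-S(\check\beta)\|\le C_2\min(E,1).$$
Inside $\mathcal B$, this follows from (8). Outside $\mathcal B$, the quantities $E$ and $\|\theta\|$ are comparable and bounded away from zero. The function $S$ is bounded, and both $S(\check\beta)$ and $\check\beta-\beta_0$ are $O(\xi)$. So the inner product is $\theta^\top M(\beta)+O(\xi)\|\theta\|$, and (7) proves the claim.

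Soft thresholding is nonexpansive, and $\check\beta$ is a fixed point of Algorithm 1. For $\eta\le\eta_0=c_2/C_2^2$, it follows that
$$E_{t+1}^2\le E_t^2-2\eta c_2\min(E_t^2,E_t)+\eta^2C_2^2\min(E_t^2,1)\le E_t^2-\eta c_2E_t\min(E_t,1).$$
Taking square roots gives the result with $c_0=c_2/2$. ∎

**Proof of Theorem 4.1.** We regard all functions as functions of $\theta=\beta-\beta_0$.

*Step 1: two limiting equations.* Take $u$ and $\ell_\pm$ from Lemma A.3, and put
$$c=\mathbf 1^\top Q\mathbf 1,\qquad v_\pm=-\frac{\ell_\pm}{cf(0)},\qquad a=\tfrac12\min(|v_+|,|v_-|),\qquad b=2\max(|v_+|,|v_-|).$$
Then $v_+>0$ and $a>0$. Bars denote the corresponding quantities for $\bar R$, with the same $u$. Choose a compact neighbourhood $\mathcal N$ of $R$, consisting of positive definite matrices, on which $|\bar v_\pm-v_\pm|\le a/3$.

For $A>0$, define $M_\pm(\theta)=-\bar cg(\theta)-A\bar\ell_\pm$. Uniformly over $|\theta|\le bA$ and $\bar R\in\mathcal N$, its Newton map is
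$$\theta-\frac{g(\theta)-A\bar v_\pm f(0)}{f(\theta)}=A\bar v_\pm+O(A^2).$$
Fix $A$ so small that the remainder is at most $aA/3$ in absolute value, and that $f(s)/f(t)\in[3/4,5/4]$ for $|s|,|t|\le bA$.

Set $\Delta=aA$ and $I_\pm=[Av_\pm-\Delta,\,Av_\pm+\Delta]$. Both intervals lie in $\{\Delta\le|\theta|\le bA\}$, and $I_+\subset(0,\infty)$. The Newton map of $M_\pm$ sends $[-bA,bA]$ into $I_\pm$, at distance at least $\Delta/3$ from its endpoints.

*Step 2: the pilot.* Let $\theta^*$ be the smallest sample $\tau$-quantile of the pooled pilot errors. Its law does not depend on the design. For a nonempty pilot it is one of the errors, so it is almost surely nonzero. By the law of large numbers, it tends to zero in probability as the number of pilot subjects grows.

As $n\to\infty$, that number converges in total variation to Poisson$(r_{\mathcal P})$. Hence, for every sufficiently large $r_{\mathcal P}$, there is a $\zeta\in(0,\Delta)$ such that
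$$\liminf_nP\{\zeta\le|\theta^*|\le\min(\epsilon,\Delta)\}\ge1-\epsilon/2.\tag{10}$$
Put $\mathcal E=\{\zeta\le|\theta|\le bA\}$.

*Step 3: the design.* For an integer $k\ge2$, let $X_i=kAu$ when $k$ divides $i$, and let $X_i=\mathbf 1$ otherwise. For fixed $k$, condition (C2) holds. As $n\to\infty$, $M$ converges uniformly, together with its derivative, to
$$M_k(\theta)=-(1-1/k)\bar cg(\theta)-Au^\top\bar Qg(kA\theta u).$$

As $k\to\infty$, $M_k$ converges to $M_+$ on the positive part of $\mathcal E$ and to $M_-$ on the negative part. The derivatives converge too, because
$$|kAu_j|\,f(kA\theta u_j)\le\zeta^{-1}\sup_{|t|\ge kA\zeta|u_j|}|t|f(t)\to0.$$
All these convergences are uniform over $\mathcal E$ and $\mathcal N$.

Fix a sufficiently large $k\ge2r_{\mathcal P}/\epsilon$, and let $T(\theta)=\theta-S(\theta)/S'(\theta)$. By Step 1 and Lemma A.4, the following hold with probability tending to one, for all $\bar R\in\mathcal N$:

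- $T$ maps the positive part of $\mathcal E$ into $I_+$ and the negative part into $I_-$;
- $S'<0$ on $\mathcal E$, and $S'(s)/S'(t)\in[1/2,3/2]$ for all $s,t\in\mathcal E$.

*Step 4: the iteration.* With probability at least $1-r_{\mathcal P}/k\ge1-\epsilon/2$, the pilot contains no multiple of $k$. In that case $\beta^{(0)}-\beta_0=\theta^*$. On the event in (10), assertion (a) then holds and the iteration starts in $\mathcal E$. All later iterates lie in $I_+\cup I_-$, so they have absolute value at least $\Delta$.

If some iterate is positive, all later ones lie in $I_+$. Otherwise all iterates after the start lie in $I_-\subset(-\infty,0)$. In either case they eventually remain in a compact interval that $T$ maps continuously into itself. This interval contains a fixed point $\theta_\infty$, which is a root of $S$. By the mean value theorem, for $\theta$ in the interval and some $s$ in it,
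$$|T(\theta)-\theta_\infty|=\Big|1-\frac{S'(s)}{S'(\theta)}\Big|\,|\theta-\theta_\infty|\le\tfrac12|\theta-\theta_\infty|.$$
The iterates therefore converge to $\theta_\infty$. ∎

**Proof of Proposition 5.1.** For AR(1), the matrix $(1-\alpha^2)Q$ is tridiagonal, with diagonal $(1,1+\alpha^2,\dots,1+\alpha^2,1)$ and adjacent entries $-\alpha$. For $\alpha\ge0$, the interior rows attain both extremes in (2). For $\alpha<0$, the row conditions are $1+\alpha^2\ge2\kappa|\alpha|$ and $1\ge\kappa|\alpha|$, and the first implies the second. This gives (a).

For EX, $Q$ is a positive multiple of the matrix with diagonal entries $1+(m-2)\alpha$ and all other entries $-\alpha$. Substitution in (2) gives (b).

For MA(1) with $m=5$, the first three rows of $(1-\alpha^2)(1-3\alpha^2)Q$ are
$$\begin{aligned}
&\big(1-3\alpha^2+\alpha^4,\ -\alpha(1-2\alpha^2),\ \alpha^2(1-\alpha^2),\ -\alpha^3,\ \alpha^4\big),\\
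&\big(-\alpha(1-2\alpha^2),\ 1-2\alpha^2,\ -\alpha(1-\alpha^2),\ \alpha^2,\ -\alpha^3\big),\\
&(1-\alpha^2)\big(\alpha^2,\ -\alpha,\ 1-\alpha^2,\ -\alpha,\ \alpha^2\big).
\end{aligned}$$
The other two follow by symmetry, and $0\le\alpha<1/\sqrt3$. With $w=1-2\alpha-(1+2\kappa)\alpha^2$, the margins of these rows are
$$w+\alpha+(\kappa-2)\alpha^2+\alpha^3+\alpha^4,\qquad w+(\kappa-1)\alpha^2+2\alpha^3,\qquad(1-\alpha^2)w.$$
The first two are at least $w$. All three are therefore nonnegative exactly when $w\ge0$, which gives (c). ∎

**Proof of Proposition 5.2.** The first claim is immediate from (2). For the second, let $Z$ stack the matrices $\Gamma_iX_i$, and put
$$W=I_n\otimes(Q+\mu I),\qquad G=Z^\top WZ,\qquad U=W^{1/2}ZG^{-1/2},\qquad A=I_n\otimes(I+\mu R).$$
Up to a common scalar, the sandwich matrices are
$$V(\mu)=G^{-1/2}U^\top AU\,G^{-1/2},\qquad V(0)=G^{-1/2}(U^\top A^{-1}U)^{-1}G^{-1/2}.$$
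Here $U^\top U=I$, and $A$ is positive definite with condition number $\chi$. For such matrices, the Kantorovich inequality [11] states that
$$U^\top AU\preceq\frac{(1+\chi)^2}{4\chi}(U^\top A^{-1}U)^{-1},$$
which gives the result. ∎
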